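\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\serv}{\mathsf{serv}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A polynomial barrier for the mirror descent method\\ in metrical task systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every large $n$, we construct an $n$-point metric space on which metrical task systems (MTS) have randomized competitive ratio $\Theta(\log n)$, yet every mirror descent algorithm that is $1$-competitive for service costs has ratio $\Omega((\log n/\log\log n)^{12/11})$. The algorithm may use any lifted convex body and any regularizer whose Hessian is continuous and positive definite in the interior. Its guarantees are required from every interior starting point. The same lower bound holds, with no condition on service costs, for algorithms whose distribution is determined by the work function. Our $O(\log n)$ upper bound is nonconstructive, and is attained with service ratio $1+\e$ for any fixed $\e>0$.
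\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix a metric space $(X,d)$ on $n$ points. In the MTS problem of \cite{BLS92}, cost functions $c_1,c_2,\ldots:X\to\R_+$ arrive one at a time. After seeing $c_t$, a randomized online algorithm chooses a distribution $\mu_t$ in the probability simplex $\Delta_X$. Its service and movement costs are
\[
\serv=\sum_t\ip{c_t}{\mu_t},\qquad \move=\sum_t\W(\mu_{t-1},\mu_t),
\]
where $\W$ is the transportation distance. An offline solution is any sequence $Z$ of points, and $\cost^*$ is the minimum of $\serv(Z)+\move(Z)$. The algorithm is \emph{$\alpha$-competitive} if $\serv+\move\le\alpha\,\cost^*+\beta$, with $\beta$ independent of the input. It is $\alpha$-competitive \emph{for service costs}, or \emph{for movement costs}, if that term alone obeys the bound.

The optimal ratio is $\Theta(\log n)$ on uniform metrics \cite{BLS92} and $O((\log n)^2)$ on all metrics \cite{BCLL19}. Bubeck, Coester and Rabani \cite{BCR23} proved that it is $\Omega(\log n)$ on every space and $\Omega((\log n)^2)$ on some. So the worst case is settled, but the optimal ratio depends on the geometry of $X$.

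\paragraph{Competitive analysis via mirror descent.}
In the method developed in \cite{ABBS10,BCN14,BCLLM18,BCLL19,CL19}, one chooses a convex body and a regularizer, and answers each request with a Bregman projection. For MTS, the analysis consists of two inequalities:
\begin{equation}\label{eq:method}
\serv\le\serv(Z)+\kappa\,\move(Z)+\beta,\qquad \move\le\gamma\,\serv+\beta .
\end{equation}
The first uses the Bregman divergence as a potential, which always produces the coefficient $1$ in front of $\serv(Z)$. Together they give the ratio $(1+\gamma)\max(1,\kappa)$.

Ebrahimnejad and Lee \cite{EL21} obtained $\kappa=1$ and $\gamma=O((\log n)^2)$ on every metric space, using a multiscale entropy on a lifted body. They present this as support for a broader program, in which designing a competitive algorithm reduces to finding the right geometry. In regret minimization the corresponding program succeeds: for a general class of convex problems, some regularizer is always nearly optimal \cite{SST11}. We ask whether the method likewise achieves the optimal competitive ratio of each metric space, and show that it does not.

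\begin{theorem}\label{thm:main}
For every sufficiently large $n$, there is an $n$-point metric space with the following properties, where $R_n=(\log n/\log\log n)^{12/11}$.
\begin{enumerate}
\item[(a)] For every fixed $\e>0$, some randomized algorithm is $(1+\e)$-competitive for service costs and $O_\e(\log n)$-competitive for movement costs.
\item[(b)] Consider any mirror descent scheme, in the sense of Section~\ref{sec:md}, whose guarantees hold from every interior starting point. If it is $1$-competitive for service costs, then its ratio for movement costs is $\Omega(R_n)$. If it satisfies \eqref{eq:method}, then $\kappa\gamma=\Omega(R_n)$.
\item[(c)] Every algorithm whose distribution is a function of the current work function has competitive ratio $\Omega(R_n)$.
\end{enumerate}
\end{theorem}

The space is thus as easy as any $n$-point space can be, and the method loses a power of the optimal ratio on it. By \cite{EL21,BCR23}, the loss can never exceed $O(\log n)$. Part (c) covers the other standard use of a regularizer, in which one minimizes the regularized work function.

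Three limitations should be noted. The algorithm in (a) comes from the minimax theorem and is not explicit. We do not know whether (a) holds with $\e=0$. Finally, (b) does not exclude a scheme with large $\kappa$ whose true ratio is much smaller than the one certified by \eqref{eq:method}.

\paragraph{The source of the gap.}
The space is built from many parallel lanes whose cross-sections are Hamming cubes. Mirror descent reacts separately to each small cost, so it pays according to the typical distance between lanes. An unrestricted algorithm can only be hurt by fluctuations of its cost-to-go function. That function is Lipschitz, so by concentration of measure it varies far less than the typical distance. The adversary could avoid concentration by using only a sparse subset of the cube. We therefore label the lanes by a code in which no large set of lanes stays sparse for long.

The recursive edge replacement, and the race used for (c), are adapted from \cite{BCR23}. The property needed from the code is a form of list recovery (cf.\ \cite{TZ04}). Gaussian integration by parts is used to study regret in \cite{ALST14}. The proof of (a) is a chaining argument for martingales, in the spirit of \cite{RST15}. See \cite{KMPS26} for minimax arguments that give upper bounds in competitive analysis.

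\section{Two classes of algorithms}

If $v\in\R^X$ sums to zero, let $\|v\|_\W$ be the maximum of $\ip fv$ over $1$-Lipschitz $f$, so that $\W(\mu,\nu)=\|\mu-\nu\|_\W$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$.

\subsection{Mirror descent dynamics}\label{sec:md}

A \emph{mirror descent scheme} consists of a compact convex set $K\subseteq\R^N$ with nonempty interior, an affine map $\mu:K\to\Delta_X$, and a continuous convex function $\Phi:K\to\R$. We assume that on the interior of $K$, the function $\Phi$ is $C^2$ with positive definite Hessian. The dimension $N$ is arbitrary. Starting from an interior point $z_0$, the scheme plays $\mu(z_t)$, where
\begin{equation}\label{eq:step}
z_t\in\operatorname*{argmin}_{z\in K}\ \Phi(z)-\ip{\theta_t}{z}+\ip{c_t}{\mu(z)} .
\end{equation}
Here $\theta_t=\nabla\Phi(z_{t-1})$ if $z_{t-1}$ is interior. Otherwise $\theta_t$ may be any function of $c_1,\ldots,c_{t-1}$, so every boundary convention is allowed. All choices are assumed measurable. The flow polytopes of \cite{CL19,EL21}, taken inside their affine hulls, and the entropies defined on them satisfy these assumptions.

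Call the scheme \emph{$(\kappa,\gamma)$-competitive} if for every interior $z_0$ there is a $\beta$ such that, for all inputs and all offline solutions $Z$,
\begin{equation}\label{eq:fine}
\serv\le\serv(Z)+\kappa\,\move(Z)+\beta,\qquad \move\le\gamma\,(\serv+\cost^*)+\beta .
\end{equation}
This covers both situations in Theorem~\ref{thm:main}(b).

\subsection{Stable algorithms}

The \emph{work function} is given by $w_0=d(x_0,\cdot)$, where $x_0$ is the initial state, and
\[
w_t(x)=\min_y\,[\,w_{t-1}(y)+c_t(y)+d(y,x)\,].
\]
An algorithm is \emph{stable} if $\mu_t$ is a function of $w_t$ (cf.\ \cite{ChL98}). One example is to minimize $\Phi(z)+\ip{w_t}{\mu(z)}$, for any $\Phi$ at all.

Let $b$ be the largest multiple of $16$ with $b^{11}\log b\le\log n$. Then $b^{11}\log b\asymp\log n$ and $b^{12}\asymp R_n$. Section~\ref{sec:space} constructs an $n$-point space $X$. Theorem~\ref{thm:main} is a consequence of the following three statements about $X$. The first two are proved in Section~\ref{sec:lower} and the third in Section~\ref{sec:upper}.

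\begin{theorem}\label{thm:md}
Every $(\kappa,\gamma)$-competitive mirror descent scheme on $X$ has $\kappa\gamma\gtrsim b^{12}$.
\end{theorem}

\begin{theorem}\label{thm:stable}
Every stable algorithm on $X$ has competitive ratio $\gtrsim b^{12}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\e\in[1/b,1]$, there is a randomized algorithm on $X$ that is $(1+\e)$-competitive for service costs and $O(\e^{-1}\log n)$-competitive for movement costs.
\end{theorem}

\section{Construction of the metric space}\label{sec:space}

We first choose the code that labels the lanes, and then build the space recursively.

\subsection{A code over the cube}

Equip $Y=\{\pm1\}^{b^4}$ with the uniform measure, and let $\rho$ be the Hamming distance divided by $b^3$. The diameter of $(Y,\rho)$ is $b$. For $A\subseteq\{\pm1\}^m$, the points at Hamming distance at least $r$ from $A$ have measure at most $e^{-r^2/m}/\Pr[A]$ \cite[Prop.~2.1.1]{Tal95}. Hence if $|F(y)-F(y')|\le1+\rho(y,y')$ for all $y,y'$, and $F\le M$ on at least half of $Y$, then
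\begin{equation}\label{eq:conc}
\Pr[F\ge M+1+x]\le2e^{-b^2x^2}\qquad\text{for all }x\ge0 .
\end{equation}

\begin{lemma}\label{lem:code}
There is a family $\cC$ of $2^{b^5}$ words $a=(a_1,\ldots,a_{b^3})\in Y^{b^3}=\{\pm1\}^{b^7}$ such that:
\begin{enumerate}
\item[(i)] For all $j$ and $y$, some word $a^{j,y}\in\cC$ has $j$th symbol $y$.
\item[(ii)] For every $v\in\{\pm1\}^{b^7}$, some $a\in\cC$ has $\ip av\ge b^6/2$.
\item[(iii)] If $\psi_1,\ldots,\psi_{b^3}:Y\to\{0,\ldots,b\}$ satisfy $\E_ye^{b^2\psi_j(y)}\le2$, then at most $2^{b^4}$ words have $\sum_j\psi_j(a_j)>3b^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. Property (i) fails with probability at most $b^32^{b^4}\exp(-2^{b^5-b^4})$.

For fixed $v$, the entropy estimate for binomial coefficients gives $\Pr[\ip av=b^6/2]\ge e^{-b^5/4}/(b^7+1)\ge2^{-b^5/2}$. So (ii) fails with probability at most $2^{b^7}\exp(-2^{b^5/2})$.

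For fixed $(\psi_j)$, Markov's inequality shows that a word exceeds the threshold in (iii) with probability at most $2^{b^3}e^{-3b^5}\le e^{-2b^5}$. The probability that $|Y|$ words do so is at most $e^{-b^5|Y|}$. There are only $(b+1)^{b^3|Y|}$ tuples $(\psi_j)$, so a union bound completes the proof.
\end{proof}

Suppose $V\in\R^{b^7}$ has i.i.d.\ symmetric coordinates without atoms. Its signs are independent of its absolute values, so applying (ii) to the signs of $-V$ gives
\begin{equation}\label{eq:min}
\E\min_{a\in\cC}\ip Va\le-\tfrac12b^6\,\E|V_1| .
\end{equation}

\subsection{Gadgets and chains}

A \emph{gadget} with unit $u$ has two \emph{junctions}. For each $a\in\cC$, they are joined by a \emph{lane}, which is a path of $b^4$ edges of length $u$. The inner vertices of this lane are $(a,i)$ for $0<i<b^4$. We say that $i$ belongs to \emph{stage} $j=\lceil i/b\rceil$. For distinct lanes $a,a'$, the vertices $(a,i)$ and $(a',i)$ are joined by a \emph{rung} of length
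\[
u\,(1+\rho(a_j,a'_j)).
\]

Let $Q=b^{16}$. A \emph{chain} with unit $u$ is the series composition of a \emph{stem}, $Q-2$ gadgets, and another stem. Each stem is a single edge of length $b^4u$. The two ends of the chain, its \emph{terminals}, are at distance $b^{20}u$.

Put $h=b^5$ and $u_k=b^{20(k-1)}$. Let $G_{h+1}$ be an edge $oo'$ of length $u_{h+1}$, regarded as a lane edge of level $h+1$. For $k=h,\ldots,1$, obtain $G_k$ from $G_{k+1}$ by replacing each lane edge of level $k+1$ with a chain of unit $u_k$. The new chains, and their gadgets, junctions and edges, have \emph{level} $k$. Distances between old vertices do not change.

The graph $G_1$ has $e^{O(b^{10})}\le n$ vertices. Bring the total to $n$ by attaching pendant vertices to $o$ with edges of length $u_{h+2}$, and include them in every $G_k$. Let $(X,d)$ be the shortest-path metric of $G_1$.

The \emph{height} of a non-pendant point is its distance from $o$. A \emph{route} is a shortest path from $o$ to $o'$ in $G_1$. It is specified by choosing a lane in every gadget that it meets. Since $(1-2/Q)^h\ge1/2$, we have the following.

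\begin{observation}\label{obs:route}
All routes have the same sequence of heights, and at most $2u_{h+1}$ vertices. A route crosses at least $u_{h+1}/(2b^4u_k)$ gadgets of level $k$. It uses at least $u_k/2$ edges to cross each lane edge of level $k$.
\end{observation}

\section{Lower bounds}\label{sec:lower}

Section~\ref{sec:sens} shows that a scheme with small movement cost gains little from Gaussian costs. Section~\ref{sec:gauss} designs such costs from which an offline solution gains a lot. Section~\ref{sec:race} treats stable algorithms.

\subsection{The sensitivity of a regularizer}\label{sec:sens}

Fix a $(\kappa,\gamma)$-competitive scheme. Let $\Pi$ be the linear part of $\mu$, so that $\Pi^{\mathsf T}\mathbf 1=0$. For interior $z$, define
\[
\Sigma(z)=\Pi\,(\nabla^2\Phi(z))^{-1}\,\Pi^{\mathsf T}.
\]

\begin{lemma}\label{lem:sens}
For every interior $z$, we have $\sum_{x\in X}\|\Sigma(z)e_x\|_\W\le2\gamma$.
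\end{lemma}

\begin{proof}
Start at $z$, and request $\delta e_x$ for each $x\in X$ in turn. The map $\nabla\Phi$ is a diffeomorphism near $z$. So for small $\delta$, each request subtracts $\delta\Pi^{\mathsf T}e_x$ from the gradient, and the round ends exactly at $z$. Its movement cost is $\delta\sum_x\|\Sigma(z)e_x\|_\W+o(\delta)$ and its service cost is $\delta+o(\delta)$. A stationary offline solution pays $\delta$. Repeat the round indefinitely, apply \eqref{eq:fine}, and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:stein}
Suppose $\varphi:X\to\R^m$ is such that $y\mapsto\|\varphi(x)-\varphi(y)\|^2$ is $L$-Lipschitz for every $x$. Let $\xi(x)=\ip\zeta{\varphi(x)}$, where $\zeta$ is a standard Gaussian vector. Fix $\theta\in\R^N$ and $\eta>0$, and let $z(\zeta)$ minimize $\Phi(z)-\ip\theta z+\eta\ip\xi{\mu(z)}$ over $K$. Then
\[
\E\ip\xi{\mu(z(\zeta))}\ge-\eta L\gamma .
\]
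\end{lemma}

\begin{proof}
View $\varphi$ as an $n\times m$ matrix. The rows and columns of $\Sigma=\Sigma(z)$ sum to zero, so Lemma~\ref{lem:sens} gives
\[
\operatorname{tr}(\varphi^{\mathsf T}\Sigma\varphi)=-\tfrac12\sum_{x,y}\Sigma_{xy}\|\varphi(x)-\varphi(y)\|^2\le L\gamma .
\]
Add to $\Phi$ a multiple $\delta>0$ of a smooth convex barrier for $K$. The new minimizer $z_\delta(\zeta)$ is interior and is $C^1$ in $\zeta$. The bounded vector field $v_\delta=\varphi^{\mathsf T}\mu(z_\delta)$ has Jacobian $-\eta\varphi^{\mathsf T}\Sigma_\delta\varphi$, where $0\preceq\Sigma_\delta\preceq\Sigma(z_\delta)$. Gaussian integration by parts yields
\[
\E\ip\zeta{v_\delta}=\E\operatorname{div}v_\delta\ge-\eta L\gamma .
\]
As $\delta\to0$, every limit point of $z_\delta(\zeta)$ solves the original problem. The optimal value of that problem is concave in $\zeta$. Wherever it is differentiable, all minimizers have the same $\varphi^{\mathsf T}\mu(z)$. Hence $v_\delta\to\varphi^{\mathsf T}\mu(z(\zeta))$ almost everywhere, and dominated convergence applies.
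\end{proof}

\subsection{Gaussian costs}\label{sec:gauss}

We define $\varphi$ as an orthogonal sum of maps $\varphi_C$, one for each chain $C$. The \emph{interior} of $C$ consists of the points of $C$ and of its descendants, other than the two terminals. Off the interior, $\varphi_C=0$.

Suppose $C$ has level $k$. An interior point $x$ lies along a lane $a$ of a gadget $\Gamma$ of $C$, at height $\tau u_k$ above the first junction. With $j=\lceil\tau/b\rceil$, put
\[
\varphi_C(x)=\sqrt{bu_k}\,\Big(|\cos(\pi\tau/b)|\,e_C+|\sin(\pi\tau/b)|\,b^{-2}a_j\Big).
\]
Here $e_C$ is a unit vector, and $a_j$ is placed in a block of $b^4$ coordinates reserved for $(\Gamma,j)$. The second term vanishes at junctions, so the definition is consistent. On the whole interior, $\|\varphi_C\|^2=bu_k$.

\begin{lemma}\label{lem:embed}
For every $x\in X$, the function $y\mapsto\|\varphi(x)-\varphi(y)\|^2$ is $O(1)$-Lipschitz.
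\end{lemma}

\begin{proof}
We bound the change of $\sum_C\|\varphi_C(x)-\varphi_C(y)\|^2$ across an edge $yy'$ of $G_1$ with length $l$. Across a pendant edge nothing changes. Across a rung of $C$, only the term of $C$ changes, and it changes by
\[
2|\ip{\varphi_C(x)}{\varphi_C(y)-\varphi_C(y')}|\le4u_k\,\rho(a_j,a'_j)\le4l .
\]

Now let $yy'$ be a stem or a lane edge of level $1$. If it is a stem of a level-$k$ chain, the term of that chain changes by at most $4bu_k\le l$. Any other chain whose term changes has $y$ and $y'$ in its interior. It also has $x$ in its interior, because $\|\varphi_C(y)\|=\|\varphi_C(y')\|$.

These chains are nested. On the one of level $k$, we have $\|\varphi_C(y)-\varphi_C(y')\|\le\pi l/\sqrt{bu_k}$. So the smallest, of level $k_0$ say, contributes at most $4\pi l$. At a level $k>k_0$, the points $x,y,y'$ lie along one lane, at heights within $u_{k_0+1}$ of each other. That level contributes at most $2\pi^2l\,u_{k_0+1}/(bu_k)$, and these bounds sum to $O(l)$.
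\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:md}]
A round has as many requests as a route has vertices. They are $c_t=\eta(\xi_t-\min\xi_t)$, where the $\xi_t$ are independent copies of $\xi$. The constant shifts do not affect \eqref{eq:step} and cancel in the first inequality of \eqref{eq:fine}, so we omit them. By Lemmas~\ref{lem:stein} and~\ref{lem:embed}, the scheme has expected service cost at least $-O(\eta^2\gamma u_{h+1})$ per round.

The offline solution serves the $t$th request of the round at the $t$th vertex of a route, and then returns to $o$. Its movement cost is $2u_{h+1}$. It chooses lanes from the top level down.

Consider a level-$k$ gadget $\Gamma$ on the route. If lane $a$ is chosen, the coordinates reserved for $\Gamma$ contribute $\eta\ip Va$ to the service cost, whatever is chosen at lower levels. By Observation~\ref{obs:route}, the coordinates of $V$ are i.i.d.\ centered Gaussians with variance
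\[
bu_k\cdot b^{-4}\cdot\Omega(bu_k)=\Omega(u_k^2/b^2).
\]
They are independent of the choices at higher levels. By \eqref{eq:min}, the best lane contributes $-\Omega(\eta b^5u_k)$ in expectation. The coordinates $e_C$ are independent of the route and contribute zero in expectation. Summing over the gadgets of all $h=b^5$ levels gives $-\Omega(\eta b^6u_{h+1})$.

Repeating rounds removes $\beta$ from \eqref{eq:fine}. We obtain $\eta b^6\lesssim\kappa+\eta^2\gamma$ for every $\eta>0$, and therefore $\kappa\gamma\gtrsim b^{12}$.
\end{proof}

\begin{remark}
The proof applies to a randomly chosen scheme if each realization satisfies the movement inequality and the service inequality holds in expectation. This is the situation for random tree embeddings.

It also applies to the discretization in \cite{CL19,EL21}, which splits large requests and updates one node at a time. There the value passed up from a node omits the local divergence, which is $O(\|c\|^2)$. So from any state, the update is within $O(\|c\|^2)$ of a step \eqref{eq:step}. In Lemma~\ref{lem:sens}, run $M/\delta$ rounds, during which the state drifts by $O(M\delta)$, and let $\delta\to0$ and then $M\to\infty$. In the last proof, replace each request by $M$ independent ones of amplitude $\eta/\sqrt M$, and let $M\to\infty$.
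\end{remark}

\subsection{A race against stable algorithms}\label{sec:race}

To \emph{request a set} $S$ is to give cost $0$ on $S$ and a cost $M\ge2\operatorname{diam}(X)$ elsewhere. The resulting work function does not depend on $M$. A competitive stable algorithm must therefore answer with a distribution supported on $S$.

Call a sequence of nonempty sets of non-pendant points \emph{ascending} if for each $y\in S_t$ there is $y'\in S_{t-1}$ with $d(o,y)=d(o,y')+d(y',y)$. Along an ascending sequence that starts with $\{o\}$, the work function equals a fixed constant plus $\min_{y\in S_t}[d(o,y)+d(y,\cdot)]$. So the algorithm plays $p(S_t)$ for some \emph{selection} $p$, meaning a map that assigns to each set a distribution on that set.

Say that level $k$ is \emph{$r$-hard} if the following holds. For every selection on a level-$k$ gadget, including its descendants, some ascending sequence from the first junction to the second has movement cost at least $rb^4u_k$. Level $1$ is clearly $1$-hard.

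\begin{lemma}\label{lem:race}
There is a constant $c_0>0$ such that, if level $k-1$ is $r$-hard with $1\le r\le b^{12}$, then level $k$ is $r(1+c_0b/\sqrt R)$-hard, where $R=\max(r,b^{10})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
After $O(b^4\log b)$ levels we have $r\ge b^{10}$. From then on, $\sqrt r$ grows by $\Omega(b)$ per level until $r\ge b^{12}$. So level $h=b^5$ is $\Omega(b^{12})$-hard. Cross the top chain one gadget at a time, request $\{o\}$, and repeat. In each round the algorithm pays $\Omega(b^{12}u_{h+1})$ and the optimum pays at most $2u_{h+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Rescale so that $u_k=1$, and put $Q'=Q-2$, $r'=rQ'/Q$ and $\delta=b^{-2}$. Cut each lane into $b^4Q'$ \emph{pieces}. Each piece is a gadget of level $k-1$, together with the adjacent stem if there is one. Pieces have diameter at most $2/Q$, and the $i$th cut point lies at height $i/Q'\pm1/Q$ above the first junction.

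For $\mathbf i\in\mathbb Z^{\cC}$, let $S(\mathbf i)$ contain the $\mathbf i_a$th cut point of each lane $a$. We view $p(\mathbf i)=p(S(\mathbf i))$ as a distribution on $\cC$.

Up to $O(1/Q)$, all heights in the race will lie in $[\delta,b^4-1]$. Points of different lanes are then at distance at least $\delta$. If all heights lie in the middle half of stage $j$, then points of lanes $a\ne a'$ are at distance at least $\delta+\rho(a_j,a'_j)/4$. Indeed, a path between them either changes lanes only by rungs of that stage, or has length at least $b/2-1$. In this case, call $F\in\R^\cC$ \emph{admissible} if $|F(a)-F(a')|\le\rho(a_j,a'_j)/4$ for all $a,a'$. Otherwise only $F=0$ is admissible.

\medskip\noindent\emph{Advancing one lane.}
Fix $\mathbf i$ and $a$, and let $\Omega$ be the next piece of lane $a$. Keep the points of the other lanes in the request, and condition the algorithm's distribution on $\Omega$. This defines a selection on $\Omega$, which we choose arbitrarily when $\Omega$ has no mass. The hypothesis then gives an ascending sequence from $S(\mathbf i)$ to $S(\mathbf i+e_a)$. We claim that for every admissible $F$, its movement cost is at least
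\begin{equation}\label{eq:onemove}
\frac rQ\max\{p_a(\mathbf i),p_a(\mathbf i+e_a)\}+\ip F{p(\mathbf i+e_a)-p(\mathbf i)} .
\end{equation}

Let $m_t$ be the mass of $\Omega$ at step $t$, and let $q_t$ be the conditional distribution. Take a $1$-Lipschitz $f_t:\Omega\to[0,2/Q]$ with $\ip{f_t}{q_t-q_{t-1}}=\W(q_t,q_{t-1})$. Consider the function equal to $f_t+F(a)+\frac\delta2\operatorname{sign}(m_t-m_{t-1})$ on $\Omega$, and to $F(a')$ at the point of each other lane $a'$. It is $1$-Lipschitz. Testing step $t$ against it and summing, the movement cost is at least
\[
\sum_tm_t\W(q_t,q_{t-1})+\Big(\frac\delta2-\frac2Q\Big)\sum_t|m_t-m_{t-1}|+\ip F{p(\mathbf i+e_a)-p(\mathbf i)} .
\]
The first sum is at least $(r/Q)\min_tm_t$, and $\delta/2-2/Q\ge r/Q$. This proves \eqref{eq:onemove}.

\medskip\noindent\emph{Continuous schedules.}
Let $x(t)\in\R^\cC$ be a piecewise linear path that increases in every coordinate. Round it to $\mathbf i=\lfloor Q'x+U\rfloor$, with $U$ uniform in $[0,1)^\cC$. Almost surely the coordinates jump one at a time, and we implement each jump as above. The function $\bar p(x)=\E_U\,p(\mathbf i)$ is the piecewise multilinear interpolation of $p$. Lane $a$ jumps at rate $Q'\dot x_a$, so by \eqref{eq:onemove} the expected movement cost is at least
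\begin{equation}\label{eq:rate}
\int\sum_a\dot x_a\Big(r'\bar p_a(x)+\max_{F\text{ admissible}}\ip F{\partial_a\bar p(x)}\Big)\,dt .
\end{equation}
In particular, advancing all lanes by $v$ costs at least $r'v$.

\medskip\noindent\emph{A noisy batch.}
Put $v=b^5/(2R)$ and $s=b/(4R)$. In the middle half of stage $j$, draw $\zeta$ uniformly from $[-1,1]^{b^4}$ and set $\xi_a=s\ip\zeta{a_j}$. Follow the path $x(t)=x(0)+t(v\mathbf 1+\xi)$ for $0\le t\le1$. Since $|\xi_a|\le v/2$, we have $\dot x_a\ge v/2$.

The identity $\E[\zeta_lf(\zeta)]=\E[\frac12(1-\zeta_l^2)\partial_lf(\zeta)]$ gives
\[
\E\ip\xi{\bar p(x(t))}=ts^2\sum_a\E\ip{F_a}{\partial_a\bar p(x(t))},\qquad F_a(a')=\sum_l\tfrac12(1-\zeta_l^2)\,a_{j,l}\,a'_{j,l}.
\]
The functions $\pm F_a/(4b^3)$ are admissible, and $4b^3r's^2\le v/2$. So in expectation, the second term of \eqref{eq:rate} covers any saving that $\xi$ causes in the first. The batch still has expected cost at least $r'v$.

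\medskip\noindent\emph{The race.}
Start at $x=\delta\mathbf 1$, and raise the common, noise-free part of the coordinates to $b^4-b/4$. Within the middle quarter of each stage, use $\lfloor b/(4v)\rfloor$ independent noisy batches. Elsewhere, advance all lanes equally.

The final deviation of lane $a$ is $\ip Va$. Here $V$ has i.i.d.\ symmetric coordinates, each a sum of independent uniform variables, with $\E|V_1|\gtrsim1/(b\sqrt R)$. The deviation of a lane is a sum of independent bounded terms, whose squared bounds total at most $b^5/R\le b^{-5}$. By Hoeffding's maximal inequality, the probability that some lane ever deviates by $b/16$ is at most $2^{b^5+1}e^{-b^7/512}$. If this happens, we use no noise in later batches. Deviations thus stay below $b/8$, as the height conditions require. By \eqref{eq:min}, the smallest final deviation has expectation $-\Omega(b^5/\sqrt R)$.

Now discard all lanes except the least advanced one, and finish that lane at cost $r/Q$ per piece. The total expected cost is at least
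\[
r'\big(b^4-\delta-1/Q'+\Omega(b^5/\sqrt R)\big).
\]
Since $b^5/\sqrt R\ge1/b$, this is at least $rb^4(1+c_0b/\sqrt R)$. Some outcome costs at least the expectation.
\end{proof}

\section{Algorithm and competitive analysis}\label{sec:upper}

\subsection{Reduction to a martingale}

\begin{proposition}\label{prop:bayes}
For $\e\in[1/b,1]$, there are $1\le\Lambda\lesssim\e^{-1}\log n$ and $\beta$ with the following property. For every finitely supported random input, and every offline solution $Z$ depending on that input, some deterministic online algorithm has expected cost at most $\E[(1+\e)\serv(Z)+\Lambda\,\move(Z)]+\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the finite minimax theorem, for each finite set of inputs there is a randomized algorithm that satisfies
\[
\serv+\move\le\min_Z\,[(1+\e)\serv(Z)+\Lambda\,\move(Z)]+\beta
\]
on all of them. Algorithms are maps from finite cost sequences to $\Delta_X$. They form a compact space in the product topology, and each input imposes a closed condition. So one algorithm works for all inputs. Running it on the costs $\Lambda c_t$ gives $\Lambda\,\serv+\move\le(1+\e)\Lambda\,\cost^*+\beta$.
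\end{proof}

Fix the random input, padded with zeros to a fixed length. Let $V_t(x)$ be the optimal expected future online cost from $x$, given the first $t$ requests. Define $V_t^+(x)=\min_y[d(x,y)+c_t(y)+V_t(y)]$. Both functions are $1$-Lipschitz, and $0\le V_t^+-V_t\le c_t$. Moreover, $V_{t-1}$ is the conditional expectation of $V_t^+$.

Pass from $V_{t-1}$ to $V_t^+$ in one step, and then to $V_t$ in many steps of linear interpolation. After renumbering time, we have a filtration $(\cF_t)_{t\le N}$ and adapted $1$-Lipschitz functions $g_t$ such that $g_N=0$ and
\begin{equation}\label{eq:mart}
\E[g_t\mid\cF_{t-1}]=g_{t-1}-\hat c_t,\qquad\text{where $\hat c_t\in[0,1]^X$ is $\cF_{t-1}$-measurable.}
\end{equation}
The solution $Z$ pays no more under $\hat c$ than under $c$.

For a measure $\nu$ and a set $J$ of times, write $A(\nu;J)=\sum_{t\in J}\ip{\hat c_t}\nu$. The optimal online cost from $o$ is $g_0(o)=\E A(o;(0,N])$. It suffices to bound this quantity, since the initial state only affects $\beta$. For stopping times $\sigma\le\tau$ and fixed $\nu,\nu'\in\Delta_X$, optional stopping gives
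\begin{equation}\label{eq:clocks}
\E\big[A(\nu;(\sigma,\tau])-A(\nu';(\sigma,\tau])\mid\cF_\sigma\big]\le2\W(\nu,\nu').
\end{equation}

\subsection{Analysis via coarsening the offline solution}

We gradually transform $Z$ into the solution that stays at $o$, and track the increase in cost.

\paragraph{Tours and replacements.}
A \emph{tour} is a random finite sequence of \emph{sites} $\nu_1,\ldots,\nu_I\in\Delta_X$, with times $0=t_0\le\cdots\le t_I=N$ and \emph{budgets} $B_i\ge A(\nu_i;(t_{i-1},t_i])$. It need not be adapted. The indices $i$ are its \emph{stops}, and its \emph{value} is $\E\sum_iB_i$.

Suppose we are given a \emph{scale} $D\ge1$ and new sites with $\W(\nu_i,\nu'_i)\le D$. The \emph{replacement} is the following tour on the new sites. Put $\sigma_0=0$. Let $\sigma_i(m)$ be the first $t\ge\sigma_{i-1}$ with $A(\nu'_i;(\sigma_{i-1},t])\ge mD$, or $N$ if there is none. Let $m_i\ge0$ be the least integer with $\sigma_i(m_i)\ge t_i$. The new times and budgets are
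\[
\sigma_i=\sigma_i(m_i),\qquad B'_i=D\max\{\lceil B_i/D\rceil,\ m_i+1\}\ge B_i .
\]

Call $i$ \emph{tight} if $(m_i-1)D>B_i$. For tight $i$, let $J_i=(\sigma_{i-1},\sigma_i(m_i-1)]$. Then $J_i\subseteq(t_{i-1},t_i]$ and $A(\nu'_i;J_i)\ge(m_i-1)D$. For other $i$, let $J_i=\emptyset$. In both cases,
\begin{equation}\label{eq:replace}
B'_i-B_i\le2D+A(\nu'_i-\nu_i;J_i),\qquad A(\nu_i+\nu'_i;J_i)\le2B'_i .
\end{equation}

\paragraph{The sequence of walks.}
Extend $Z$ to a walk $Z_1$ along edges of $G_1$ that starts and ends at $o$, with length at most $\move(Z)+2\operatorname{diam}(X)$. It defines a tour of value at most $\E\,\serv(Z)$.

Let $G_{k,0}$ be obtained from $G_k$ by identifying, in each level-$k$ gadget, all vertices $(a,i)$ with the same $i$. Each level-$k$ chain becomes a path. The site of an identified vertex in stage $j$ is the uniform distribution on $\{(a^{j,y},i):y\in Y\}$. Every other vertex is its own site.

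For $1\le r\le20$, form $G_{k,r}$ by suppressing the vertices of these paths whose distance from the first terminal is not a multiple of $b^ru_k$. Then $G_{k,20}=G_{k+1}$.

The \emph{lane replacement} of level $k$ sends each vertex of $Z_k$ to its image in $G_{k,0}$, at scale $2bu_k$. It is followed by twenty \emph{ordinary} replacements. For $r=0,\ldots,19$, each vertex is sent to the most recently visited vertex of $G_{k,r+1}$, at scale $3b^{r+1}u_k$. After each replacement we merge consecutive stops at the same vertex, adding their budgets. The result is a tour along a walk $Z_{k+1}$ in $G_{k+1}$.

Two \emph{final} replacements send $o'$ to $o$ at scale $u_{h+1}$, and then send the pendant vertices to $o$ at scale $u_{h+2}$. Let $T$ be the value of the last tour. Then $T\ge g_0(o)$, and every earlier tour has value at most $T$. Define
\begin{align*}
\ell&=\E\,\len(Z_1)+T/b^{20}+u_{h+2},\\
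e_k&=\E[\len(Z_k)-\len(Z_{k+1})],\qquad e_{h+1}=0,\\
L_k&=\ell\,b\log b+b^6(e_k+e_{k+1}).
\end{align*}
We have $e_k\ge0$ and $\sum_ke_k\le\ell$, so $\sum_kL_k\lesssim\ell\,b^6\log b$.

\paragraph{Clean traversals.}
A \emph{visit} of $Z_k$ to a level-$k$ gadget begins when the walk enters a lane from a junction, and ends when it next reaches a junction. A \emph{clean traversal} $P$ is a visit that runs straight along one lane. We identify $P$ with its first $b^4$ stops, so that distinct traversals are disjoint. Using the budgets produced by the lane replacement, put
\[
B_P=\sum_{i\in P}B'_i,\qquad\Theta_P=\sqrt{b^4u_kB_P}-\sum_{i\in P}\sqrt{u_kB'_i}\ \ge0,\qquad\Theta_k=\E\sum_P\Theta_P .
\]
The quantity $\Theta_P$ measures how unevenly the budget is spread along $P$.

The proposition rests on three lemmas. In the first two, $\delta\in(0,1/2]$ is arbitrary.

\begin{lemma}\label{lem:ordinary}
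An ordinary replacement of level $k$ raises the value by $O(\delta T+L_k/\delta)$. A final replacement raises it by $O(\delta T+\ell\log n/\delta)$.
\end{lemma}

\begin{lemma}\label{lem:lane}
The lane replacement of level $k$ raises the value by $O(\delta T+L_k/\delta+b^2\ell+b^{3/2}\Theta_k)$.
\end{lemma}

\begin{lemma}\label{lem:uneven}
We have $\sum_k\Theta_k\le2\sqrt{hT\ell}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $C$ be a large constant. Use $\delta=\e/(Ch)$ at every level, and $\delta=\e/C$ in the final replacements. Recall that $h=b^5$ and $b^{11}\log b\le\log n$. The three lemmas give
\[
T\le\E\,\serv(Z)+\tfrac\e8T+O\big(\e^{-1}\ell\log n+b^4\sqrt{T\ell}\big)\le\E\,\serv(Z)+\tfrac\e4T+O(\e^{-1}\ell\log n).
\]
Since $\e\ge1/b$ and $\log n\lesssim b^{12}$, the term $T/b^{20}$ in $\ell$ contributes at most $\e T/4$. Rearranging proves the proposition.
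\end{proof}

\subsection{Bounding the ordinary replacements}

For $\nu,\nu'\in\Delta_X$ and $\lambda>0$, define
\[
S_\lambda(\nu,\nu';J)=\sum_{t\in J}\Big(\lambda\ip{\hat c_t}{\nu'-\nu}-2\lambda^2\,|\ip{g_{t-1}}{\nu-\nu'}|\,\ip{\hat c_t}{\nu+\nu'}\Big).
\]

\begin{lemma}\label{lem:exp}
Let $\sigma\le\tau$ be stopping times, and let $\nu,\nu'$ be $\cF_\sigma$-measurable with $\W(\nu,\nu')\le1/(2\lambda)$. Then $\E[\exp S_\lambda(\nu,\nu';(\sigma,\tau])\mid\cF_\sigma]\le3$.
\end{lemma}

\begin{proof}
Let $U_t=1-\lambda\ip{g_t}{\nu-\nu'}\in[\frac12,\frac32]$ and $x_t=\lambda\ip{\hat c_t}{\nu'-\nu}$. By \eqref{eq:mart},
\[
\E[U_t\mid\cF_{t-1}]=U_{t-1}-x_t\le U_{t-1}\exp(-x_t/U_{t-1}).
\]
So $U_t\exp(\sum_{\sigma<s\le t}x_s/U_{s-1})$ is a supermartingale from time $\sigma$ on. Now use $x/U\ge x-2|x||1-U|$ and optional stopping.
\end{proof}

The tours are not adapted, so we apply this lemma to all possible tours at once. Let $\omega$ range over the words of a prefix-free code, and suppose that $\E e^{X_\omega}\le e^{O(|\omega|)}$ for each fixed $\omega$. Then for \emph{any} random word $\omega$,
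\begin{equation}\label{eq:select}
\E X_\omega\lesssim\E|\omega| .
\end{equation}
Indeed, $\E\exp(X_\omega-C|\omega|)\le\sum_{\omega'}2^{-|\omega'|}\le1$ for a suitable $C$, and Jensen's inequality applies.

The \emph{description} $\omega$ of a replacement lists, for each stop, the old and new sites, the integers $m_i<B'_i/D$, and whether the stop is tight. There is one exception. For a lane replacement, the description marks the clean traversals and does not name their lanes.

Every fixed description, whether or not it is the true one, defines stopping times $\sigma_i$ and successive intervals $J_i$ whose endpoints are stopping times. It always satisfies $A(\nu'_i;(\sigma_{i-1},\sigma_i])\le B'_i$.

\begin{lemma}\label{lem:length}
Descriptions can be encoded with $|\omega|\ge I$ so that $D\,\E|\omega|\lesssim L_k$ for each replacement of level $k$, and $D\,\E|\omega|\lesssim\ell\log n$ for each final replacement.
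\end{lemma}

\begin{proof}
Consider level $k$. Every edge of the old walk has length at least $D/(3b)$, so $D\,\E I\lesssim b\ell$. The integers at stop $i$ take $O(\log b+B'_i/(b^{20}D))$ bits. They contribute $O(\ell\,b\log b)$ to $D\,\E|\omega|$.

We encode the walk move by move, at first ignoring lane names of level $k$. A move along a pendant edge takes $O(\log n)$ bits, and these moves contribute $O(\ell)$. A move along a rung of level above $k$, or out of a junction of level above $k$, takes $O(b^5)$ bits. All other moves take $O(1)$ bits. Each move that takes $O(b^5)$ bits is of one of three kinds.
\begin{itemize}
\item It uses an edge of length at least $b^4u_{k+1}$, or begins a crossing of a level-$(k+1)$ gadget from one junction to the other. The expected number of these is $O(\ell/(b^4u_{k+1}))$.
\item It uses a rung of level $k+1$. The length of such a rung is lost in passing from $Z_{k+1}$ to $Z_{k+2}$, so the expected number is at most $e_{k+1}/u_{k+1}$.
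\item It begins a loop in a level-$(k+1)$ gadget that returns to the same junction before reaching the other. The loop is absent from $Z_{k+2}$, so the expected number is at most $3b(e_k+e_{k+1})/D$.
\end{itemize}
Since $D\le3u_{k+1}$, each kind contributes $O(L_k)$.

For a lane replacement, we must also name the lanes used in visits that are not clean. Such a visit with $q$ rungs needs $q+1$ names. Its length exceeds the distance between its ends by at least $\max(1,q)u_k$. So the expected number of names is at most $2e_k/u_k$, and they contribute $O(b^6e_k)$.

In a final replacement, each move has length at least $D$ and takes $O(\log n)$ bits. The integers are encoded as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ordinary}]
Let $\lambda=\delta/D$ and $X_\omega=\sum_iS_\lambda(\nu_i,\nu'_i;J_i)$. For fixed $\omega$, Lemma~\ref{lem:exp} gives $\E e^{X_\omega}\le3^I$. By \eqref{eq:select} and the second part of \eqref{eq:replace},
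\begin{equation}\label{eq:crude}
\E\sum_iA(\nu'_i-\nu_i;J_i)\le4\delta T+O(D\,\E|\omega|/\delta).
\end{equation}
The first part of \eqref{eq:replace} and Lemma~\ref{lem:length} complete the proof.
\end{proof}

\subsection{Bounding the lane replacement}

Naming the lane of every clean traversal would cost an extra factor of nearly $b$ in \eqref{eq:crude}. We use concentration to avoid this. Throughout this subsection, rescale lengths and costs so that $u_k=1$ and $D=2b$.

Fix a description and a clean traversal $P$ in it. Let $(\alpha,\alpha']$ be the union of the intervals $(\sigma_{i-1},\sigma_i]$ for $i\in P$. Let $\nu_i^a$ be the point mass at the vertex of lane $a$ that corresponds to stop $i$, and put
\[
H_i^a(t)=\max_{\alpha\le s\le t}|\ip{g_s}{\nu_i^a-\nu'_i}|\le D .
\]
Say that lane $a$ \emph{overflows} at the first time $\tau_a\in[\alpha,\alpha']$ at which $\sum_{i\in P}H_i^a(\tau_a)>13b^4$. If it does not overflow, set $\tau_a=\alpha'$.

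\begin{lemma}\label{lem:overflow}
If $B_P\le e^b$, then conditioned on $\cF_\alpha$, the probability that more than $2^{b^4}$ lanes overflow is at most $e^{-b^5}$.
\end{lemma}

\begin{proof}
At the junction stop, $H_i^a=0$. For any other stop $i$, in stage $j$, let $f_{t,i}(y)=\ip{g_t}{\nu_i^a-\nu'_i}$ with $a=a^{j,y}$. This function has mean zero on $Y$, and the rungs give $|f_{t,i}(y)-f_{t,i}(y')|\le1+\rho(y,y')$. By \eqref{eq:conc}, it is within $2$ of its median outside a set of measure $4e^{-b^2}$. The median therefore lies in $[-3,3]$, and $|f_{t,i}|\le5$ on at least three quarters of $Y$.

Divide $[\alpha,\alpha']$ into \emph{epochs}. A new epoch starts as soon as, for some $i$, more than half of the points $y$ have had $|f_{t,i}(y)|>6$ at some time since the current epoch started. By then, for a quarter of the points $y$, one of the processes $\pm f_{t,i}(y)$ has upcrossed $[5,6]$.

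We first bound the number of epochs. Let $\sigma\in[\alpha,\alpha']$ be a stopping time. The gadget has diameter at most $b^4$. Applying \eqref{eq:clocks} at each stop gives
\[
\E[A(\nu;(\sigma,\alpha'])\mid\cF_\sigma]\le B_P+2b^8
\]
for every distribution $\nu$ on the gadget. The process $f_{t,i}(y)$ is bounded by $D$, and its drift has absolute value at most $\ip{\hat c_t}{\nu_i^a+\nu'_i}$. By Doob's upcrossing argument, each of $\pm f_{t,i}(y)$ has at most $2D+2(B_P+2b^8)$ upcrossings after $\sigma$ in conditional expectation.

Summing over $i$ and averaging over $y$, the conditional expected number of epochs that start after $\sigma$ is $O(b^4e^b)\le e^{2b}/2$. So each further block of $\lceil e^{2b}\rceil$ epochs occurs with conditional probability at most $1/2$. With probability at least $1-e^{-b^5}$, there are at most $e^{3b}$ epochs. Assume this is the case.

The maximum of $|f_{t,i}|$ over one epoch satisfies the hypotheses of \eqref{eq:conc} with $M=6$. Let $F_j(y)$ be the maximum of $|f_{t,i}(y)|$ over all $t\in[\alpha,\alpha']$ and all stops $i$ in stage $j$. Then
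\[
\Pr_y[F_j(y)\ge7+x]\le2b\,e^{3b-b^2x^2}.
\]
It follows that $\psi_j=\max(0,\lfloor F_j-8\rfloor)$ takes values in $\{0,\ldots,b\}$ and satisfies $\E_ye^{b^2\psi_j(y)}\le2$.

Lanes with the same $j$th symbol are joined by rungs of length $1$, so $H_i^a(\alpha')\le F_j(a_j)+1\le\psi_j(a_j)+10$. A stage has at most $b$ stops, so an overflowing lane has $\sum_j\psi_j(a_j)>3b^3$. Lemma~\ref{lem:code}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lane}]
By \eqref{eq:replace} and Lemma~\ref{lem:length}, it suffices to bound $\E\sum_iA(\nu'_i-\nu_i;J_i)$. In a clean traversal of lane $a$, call the times $t\le\tau_a$ \emph{early} and the others \emph{late}.

\medskip\noindent\emph{Late times, and stops outside clean traversals.}
Rank the overflowing lanes of each $P$ by their overflow times, breaking ties in a fixed order. Extend $\omega$ to $\omega^+$ by recording, for each $P$, the rank of the true lane or the fact that it does not overflow. This takes $O(b^4)$ bits if at most $2^{b^4}$ lanes overflow, and $O(b^5)$ bits in any case.

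The expected number of clean traversals is at most $\ell/b^4$. The expected number with $B_P>e^b$ is at most $Te^{-b}\le\ell/b^5$. Let $N_\omega$ count the traversals that have $B_P\le e^b$ and more than $2^{b^4}$ overflows. For fixed $\omega$, Lemma~\ref{lem:overflow} gives $\E\exp(b^5N_\omega)\le2^I$, so \eqref{eq:select} gives $b^5\,\E N_\omega\lesssim\E|\omega|$. Altogether $\E|\omega^+|\lesssim\E|\omega|+\ell$, and hence $D\,\E|\omega^+|\lesssim L_k$.

For fixed $\omega^+$, the overflow of a given rank occurs at a stopping time, taken to be $\alpha'$ if there is no such overflow. The lane is known at that time. So Lemma~\ref{lem:exp} applies to the late part of each $J_i$. It also applies to the stops outside clean traversals, whose sites are listed in $\omega$. The proof of \eqref{eq:crude}, with $\omega^+$ in place of $\omega$, bounds the total contribution of these terms by $O(\delta T+L_k/\delta)$.

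\medskip\noindent\emph{Early times.}
For fixed $\omega$ and $P$, define
\[
\lambda_P=\min\Big\{\frac1{2D},\ \max\Big\{\frac\delta D,\sqrt{\frac{b^5}{B_P}}\Big\}\Big\},\qquad
X_P=\Big(\max_{a\in\cC}\sum_{i\in P}S_{\lambda_P}\big(\nu_i^a,\nu'_i;J_i\cap[0,\tau_a]\big)-2b^5\Big)_+ .
\]
Lemma~\ref{lem:exp} gives $\E[e^{X_P}\mid\cF_\alpha]\le1+2^{b^5}3^{b^4}e^{-2b^5}\le2$, and $X_P$ is $\cF_{\alpha'}$-measurable. By \eqref{eq:select}, $\E\sum_PX_P\lesssim\E|\omega|$.

Now take the true description and the true lane $a$. Let $H_i=H_i^a(\tau_a-1)$, or $H_i=0$ if $\tau_a=\alpha$. Then $\sum_iH_i\le13b^4$ and $H_i\le D$. By \eqref{eq:replace}, the early times of $P$ contribute at most
\begin{equation}\label{eq:early}
\frac{2b^5+X_P}{\lambda_P}+4\lambda_P\sum_{i\in P}H_iB'_i\ \lesssim\ b^6+\sqrt{b^5B_P}+\frac{DX_P}\delta+\delta B_P+\sqrt{\frac{b^5}{B_P}}\sum_{i\in P}H_iB'_i .
\end{equation}
Put $\bar B=B_P/b^4$. We have $B'_i\le2\bar B+2(\sqrt{B'_i}-\sqrt{\bar B})^2$ and $\sum_i(\sqrt{B'_i}-\sqrt{\bar B})^2=2\sqrt{\bar B}\,\Theta_P$. Therefore
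\[
\sum_{i\in P}H_iB'_i\le26B_P+4D\sqrt{\bar B}\,\Theta_P .
\]
So the last term of \eqref{eq:early} is $O(\sqrt{b^5B_P}+b^{3/2}\Theta_P)$. Finally, use $\sqrt{b^5B_P}\le\delta B_P+b^5/\delta$, and sum over the clean traversals, whose expected number is at most $\ell/b^4$.
\end{proof}

\subsection{Bounding the unevenness of the budgets}

\begin{proof}[Proof of Lemma~\ref{lem:uneven}]
Let $l_i$ be the length of the edge by which $Z_k$ leaves its $i$th stop, with $l_I=0$. Define
\[
\Psi_k=\E\sum_i\sqrt{l_iB'_i},
\]
using the budgets produced by the lane replacement of level $k$. For $k=h+1$, use the budgets of the tour along $Z_{h+1}$.

Each stop of $Z_{k+1}$ arises from a group of consecutive stops of $Z_k$. Let $l$ and $B$ be its length and budget in $\Psi_{k+1}$, and let $\bar l\ge l$ be the total length of the group. Budgets never decrease, so the group has total budget at most $B$. Each clean traversal lies within one group, since it contains no vertex of $G_{k+1}$. Treating each traversal as a single term, the Cauchy--Schwarz inequality gives, within the group,
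\[
\sum_i\sqrt{l_iB'_i}+\sum_P\Theta_P\le\sqrt{\bar lB}\le\sqrt{lB}+\sqrt{(\bar l-l)B}.
\]
Summing over groups and applying Cauchy--Schwarz again yields $\Psi_k+\Theta_k\le\Psi_{k+1}+\sqrt{Te_k}$. Hence
\[
\sum_k\Theta_k\le\Psi_{h+1}+\sum_k\sqrt{Te_k}\le\sqrt{T\ell}+\sqrt{hT\ell}.\qedhere
\]
\end{proof}

\end{document}
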